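\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage{algorithm,algorithmic}

\newcommand{\IM}{\operatorname{im}}
\newcommand{\SPAN}{\operatorname{span}}
\newcommand{\RL}{\mathscr{R}_L}
\newcommand{\OL}{\mathscr{O}_L}
\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Problem}{Problem}

\title{\LARGE \bf Exact Reduction of Discrete-Time Linear Switched Systems under Constrained Switching: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ba\c{s}tu\u{g}, Petreczky, Wisniewski and Leth gave two projections of a discrete-time linear switched system which preserve the final output along every switching sequence from a set $L$, and an algorithm which computes them when $L$ is regular. We give a short, self-contained proof of their result. The reduced system is the original one with a projector inserted at every time instant. These projectors can be erased one by one, forwards in time for the first reduction and backwards in time for the second. No Markov parameters or auxiliary automata are needed.
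\end{abstract}

\section{INTRODUCTION}

A discrete-time linear switched system (DTLSS) evolves according to
\begin{equation}\label{eq:sys}
\Sigma\left\{
\begin{aligned}
x(t+1)&=A_{q_t}x(t)+B_{q_t}u(t),\quad x(0)=x_0,\\
y(t)&=C_{q_t}x(t).
\end{aligned}\right.
\end{equation}
Here $x(t)\in\mathbb{R}^n$, $u(t)\in\mathbb{R}^m$ and $y(t)\in\mathbb{R}^p$ are the state, input and output, and the mode $q_t$ is chosen externally from $Q=\{1,\ldots,D\}$. Suppose that only the switching sequences $q_0\cdots q_T$ from a set $L$ are of interest. Ba\c{s}tu\u{g}, Petreczky, Wisniewski and Leth \cite{BPWL} associate with $L$ a reachability space $\RL$ and an unobservability space $\OL$. They show that some DTLSS of dimension
\begin{equation}\label{eq:dim}
\min\{\dim\RL,\ n-\dim\OL\}\le n
\end{equation}
has the same final output $y(T)$ as $\Sigma$ for all these sequences and all inputs. For regular $L$ they give an algorithm which finds it.

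\textbf{Contribution of the paper}
We give a simpler proof of this result. Theorem~\ref{thm:proj} establishes both reductions \cite[Lemmas 3 and 4]{BPWL}, for arbitrary $L$, from a single formula for the reduced output. Theorem~\ref{thm:alg} shows that, if $L$ is given by a finite automaton, then one forward and one backward propagation on that automaton yield the reduced system in polynomially many arithmetic operations. Corollary~\ref{cor:orig} recovers the correctness of the original algorithm \cite[Corollary 2]{BPWL}. The proofs use only elementary linear algebra and rely on no cited result.

\textbf{Motivation}
A reduced model which replaces the plant in a verification task should come with a guarantee that is easy to check. The proof in \cite{BPWL} goes through realization theory. It imports a description of input-output maps by Markov parameters from \cite{PBvS} and extends it to constrained switching. It then matches two families of Markov parameters by induction over prefix closed languages, and appeals to a dual induction over suffix closed ones. The computation of $\RL$ and $\OL$ uses $2D+1$ auxiliary automata. The argument below needs none of these steps.

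\textbf{Related work}
The result and the definitions of $\RL$ and $\OL$ are due to \cite{BPWL}. The topic is taken up again in \cite{Journal,Thesis}, whose full texts we have not been able to consult. Our comparison is with \cite{BPWL} and with the later papers \cite{Moment,Bilinear}, which also proceed by matching series coefficients.

The tools we use are old. Cancelling a projector inside a product of matrices is the mechanism of moment matching \cite{VS,Grimme}, and it appears in \cite[Claim 1]{BPWL}. It is folklore that a projected model reproduces a trajectory which stays in the projection space. Our simplification is to cancel projectors between the affine steps of the system, inputs included. This compares the outputs directly and makes the observability half as short as the reachability half.

Propagating subspaces along a graph goes back to Karr \cite{Karr}; see also \cite{MOS}, and \cite{MS} for a recent use in networked systems. Lemma~\ref{lem:prop} is the argument of \cite[Lemma 5]{BPWL} with initial data allowed at every vertex, which is what makes the auxiliary automata unnecessary.

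\textbf{Outline}
Sections \ref{sec:prelim}--\ref{sec:problem} contain the definitions and the problem. The two reductions are proved in Section~\ref{sec:proj} and computed in Section~\ref{sec:alg}. Section~\ref{sec:ex} works out the examples of \cite{BPWL} by hand.

\section{PRELIMINARIES: NOTATION AND TERMINOLOGY}\label{sec:prelim}

We write $Q^+$ for the set of non-empty finite words over $Q$, and call its subsets \emph{languages}. The empty word produces no output, so nothing is lost by excluding it from languages. The expression $q_k\cdots q_{t-1}$ stands for the empty word if $k=t$. For $v=q_k\cdots q_{t-1}$ we put $A_v=A_{q_{t-1}}\cdots A_{q_k}$, which is the identity matrix if $v$ is empty. Composition of maps is written as juxtaposition. An empty sum of subspaces is $\{0\}$, and an empty intersection is the whole space.

\section{LINEAR SWITCHED SYSTEMS}\label{sec:lss}

A DTLSS $\Sigma$ is specified by the data $(\{A_q,B_q,C_q\}_{q\in Q},x_0)$ in \eqref{eq:sys}, and its \emph{dimension} is $n$. Iterating \eqref{eq:sys} gives
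\begin{equation}\label{eq:sol}
x(t)=A_{q_0\cdots q_{t-1}}x_0+\sum_{k=0}^{t-1}A_{q_{k+1}\cdots q_{t-1}}B_{q_k}u(k).
\end{equation}

\begin{Definition}[Projected system]
Let $P\in\mathbb{R}^{n\times r}$ and $W\in\mathbb{R}^{r\times n}$ satisfy $WP=I_r$. Then $\Sigma_{W,P}$ is the DTLSS of dimension $r$ with data
\[
\big(\{WA_qP,\ WB_q,\ C_qP\}_{q\in Q},\ Wx_0\big).
\]
Its output is denoted by $\bar y$. The value $r=0$ is allowed.
\end{Definition}

\section{MODEL REDUCTION FOR A SET OF ADMISSIBLE SWITCHING SEQUENCES}\label{sec:problem}

\begin{Definition}[$L$-equivalence]
Let $L\subseteq Q^+$. Two DTLSSs are \emph{$L$-equivalent} if, for every $q_0\cdots q_T\in L$ and every input, their outputs at time $T$ are equal.
\end{Definition}

\begin{Definition}[NDFA]
A non-deterministic finite automaton (NDFA) $\mathcal{A}$ consists of a finite set $S$ of states, an initial state $s_0$, a set $F\subseteq S$ of accepting states, and transitions $s\to_q s'$ labelled by $q\in Q$. It accepts the words which label a path from $s_0$ to $F$. A language is \emph{regular} if it is the set of words accepted by an NDFA.
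\end{Definition}

\begin{Problem}\label{prob}
Given $\Sigma$ and a regular language $L$, compute an $L$-equivalent DTLSS of smaller dimension.
\end{Problem}

\begin{Remark}
A strictly smaller system need not exist: take $L=Q^+$ and a minimal $\Sigma$. What is proved in \cite{BPWL}, and here, is that the dimension \eqref{eq:dim} is achieved. It is smaller than $n$ exactly when $\RL\neq\mathbb{R}^n$ or $\OL\neq\{0\}$. We do not claim that it is the least possible.
\end{Remark}

\section{MODEL REDUCTION ALGORITHM: THE TWO PROJECTIONS}\label{sec:proj}

The following are Definitions 7 and 8 of \cite{BPWL}, written with time indices.

\begin{Definition}[$L$-reachability and $L$-unobservability spaces]\label{def:spaces}
Let $q_0\cdots q_T$ range over $L$, let $0\le t\le T$, and let $0\le k<t$. The space $\RL$ is spanned by the columns of all the matrices
\begin{equation}\label{eq:R}
A_{q_0\cdots q_{t-1}}x_0,\qquad A_{q_{k+1}\cdots q_{t-1}}B_{q_k}.
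\end{equation}
The space $\OL$ is the common kernel of all the matrices
\begin{equation}\label{eq:O}
C_{q_T}A_{q_t\cdots q_{T-1}}.
\end{equation}
\end{Definition}

\begin{Theorem}\label{thm:proj}
Let $L\subseteq Q^+$ be any language and let $WP=I_r$. Assume that
\[
\text{(a)}\ \ \RL\subseteq\IM P\qquad\text{or}\qquad\text{(b)}\ \ \ker W\subseteq\OL.
\]
Then $\Sigma_{W,P}$ is $L$-equivalent to $\Sigma$.
\end{Theorem}

Lemma 3 of \cite{BPWL} is the case where $\IM P=\RL$ and $W$ is any left inverse of $P$. Lemma 4 of \cite{BPWL} is the case where $\ker W=\OL$ and $P$ is any right inverse of $W$.

\begin{proof}
Fix $q_0\cdots q_T\in L$ and an input $u$. Put $\Pi=PW$ and
\[
f_t(x)=A_{q_t}x+B_{q_t}u(t)\quad(t<T),\qquad f_T(x)=C_{q_T}x.
\]
The projected system starts at $Wx_0$, makes the steps $Wf_tP$ for $t<T$, and ends with the output map $f_TP$. Hence
\begin{equation}\label{eq:key}
\begin{aligned}
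y(T)&=f_T\,f_{T-1}\cdots f_0\,(x_0),\\
\bar y(T)&=f_T\,\Pi\,f_{T-1}\,\Pi\cdots f_0\,\Pi\,(x_0).
\end{aligned}
\end{equation}
We erase the copies of $\Pi$ one at a time without changing the value.

(a) Always erase the \emph{rightmost} remaining copy. It is applied to $f_{t-1}\cdots f_0(x_0)=x(t)$ for some $t\le T$. By \eqref{eq:sol}, $x(t)\in\RL\subseteq\IM P$. Since $\Pi P=P$, this copy leaves $x(t)$ unchanged.

(b) Always erase the \emph{leftmost} remaining copy. Its result is passed to $f_T\cdots f_t$ for some $t\le T$, an affine map whose linear part is \eqref{eq:O}. Since $W\Pi=W$, we have $x-\Pi x\in\ker W\subseteq\OL$ for every $x$. So this map has the same value at $\Pi x$ as at $x$.
\end{proof}

\begin{Remark}
Passing from $L$ to the set of its non-empty prefixes does not change $\RL$. In case (a), therefore, $\bar y(t)=y(t)$ for all $t\le T$, as observed in \cite[Remark 2]{BPWL}. The same passage can shrink $\OL$, which is why case (b) only guarantees the final output.
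\end{Remark}

\section{MODEL REDUCTION ALGORITHM}\label{sec:alg}

It remains to compute $\RL$ and $\OL$. Consider a directed graph with $N$ vertices and finitely many edges, loops and parallel edges being allowed. Let each edge $e$ carry a matrix $M_e\in\mathbb{R}^{n\times n}$, and each vertex $s$ a subspace $V_s^0\subseteq\mathbb{R}^n$, called its \emph{seed}. By \emph{propagation} we mean the iteration
\begin{equation}\label{eq:prop}
V_s^{i+1}=V_s^i+\sum_{e:\,s'\to s}M_eV_{s'}^i,
\end{equation}
stopped at the first round in which no dimension grows.

\begin{Lemma}\label{lem:prop}
Propagation stops within $nN+1$ rounds. Its result at $s$ is the sum of the spaces $M_{e_l}\cdots M_{e_1}V_{s'}^0$ over all vertices $s'$ and all paths $e_1\cdots e_l$, $l\ge0$, from $s'$ to $s$.
\end{Lemma}

\begin{proof}
By induction, $V_s^i$ is this sum restricted to $l\le i$. Every round but the last increases $\sum_s\dim V_s^i$, which is at most $nN$. The last round changes no space, so no later round would change one either. The result thus accounts for paths of all lengths.
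\end{proof}

Now let $\mathcal{A}$ be an NDFA accepting $L$. Call a state \emph{useful} if it can be reached from $s_0$ by a possibly empty path, and if $F$ can be reached from it by a non-empty path. Let $\Gamma$ be the graph formed by the useful states and the transitions between them.

\begin{algorithm}
\caption{Reduction of a DTLSS\newline
\textbf{Inputs:} $\Sigma$ and an NDFA $\mathcal{A}$ accepting $L$.\newline
\textbf{Output:} a DTLSS which is $L$-equivalent to $\Sigma$.}
\label{alg}
\begin{algorithmic}[1]
\STATE Propagate on $\Gamma$, with $A_q$ on each edge labelled $q$. The seed at $s$ is the sum of $\IM B_q$ over the labels $q$ of the edges of $\Gamma$ entering $s$, plus $\SPAN\{x_0\}$ if $s=s_0$. Let $\mathscr{V}$ be the sum of the results at all vertices.
\STATE Propagate on $\Gamma$ with its edges reversed, with $A_q^\top$ on each edge labelled $q$. The seed at $s$ is the sum of $\IM C_q^\top$ over the labels $q$ of the transitions of $\mathcal{A}$ from $s$ into $F$. Let $\mathscr{U}$ be the sum of the results at all vertices.
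\STATE Let the columns of $Z$ be an orthonormal basis of $\mathscr{V}$ if $\dim\mathscr{V}<\dim\mathscr{U}$, and of $\mathscr{U}$ otherwise.
\RETURN $\Sigma_{Z^\top,Z}$.
\end{algorithmic}
\end{algorithm}

\begin{Theorem}\label{thm:alg}
Let $L\subseteq Q^+$ be accepted by the NDFA $\mathcal{A}$. Then Algorithm~\ref{alg} returns a DTLSS of dimension \eqref{eq:dim} which is $L$-equivalent to $\Sigma$. In exact arithmetic, its number of operations is polynomial in $n$, $m$, $p$, $D$ and $|S|$.
\end{Theorem}

\begin{proof}
In an accepting path
\[
s_0\to_{q_0}s_1\to_{q_1}\cdots\to_{q_{T-1}}s_T\to_{q_T}s_{T+1}\in F,
\]
the states $s_0,\ldots,s_T$ are useful. Conversely, a path of $\Gamma$ becomes an accepting path when it is preceded by any path from $s_0$ to its first vertex and followed by any non-empty path from its last vertex to $F$. Hence the matrices \eqref{eq:R} and \eqref{eq:O} are exactly
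\begin{itemize}
\item $A_vx_0$, where $v$ labels a path of $\Gamma$ starting at $s_0$;
\item $A_vB_q$, where $qv$ labels a path of $\Gamma$;
\item $C_qA_v$, where $v$ labels a path of $\Gamma$ whose last vertex has a transition labelled $q$ into $F$.
\end{itemize}
By Lemma~\ref{lem:prop}, the columns of the first two families span $\mathscr{V}$, and the transposed rows of the third span $\mathscr{U}$. So $\mathscr{V}=\RL$ and $\mathscr{U}=\OL^\perp$. Thus $\IM Z=\RL$ or $\ker Z^\top=\OL$, the number of columns of $Z$ is \eqref{eq:dim}, and Theorem~\ref{thm:proj} applies.

Two graph searches find $\Gamma$. Each propagation has at most $n|S|+1$ rounds, and a round takes one matrix product per edge and one basis computation per vertex. This gives the polynomial bound.
\end{proof}

Theorem~\ref{thm:alg} completes the proof of the result. For completeness, we check that the original procedure \cite[Algorithm 3]{BPWL} is covered too. It has two subroutines, each of which receives a matrix and an NDFA accepting some set $K$ of words.
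\begin{itemize}
\item The first, given $G$, propagates on this NDFA with the matrices $A_q$. Its only seed is $\IM G$, at the initial state. It adds up the results at the accepting states.
\item The second, given $H$, propagates on the reversed NDFA with the matrices $A_q^\top$. Its only seeds are $\IM H^\top$, at the accepting states. It returns the result at the initial state.
\end{itemize}
The procedure calls them with $G=x_0$, $G=B_q$ and $H=C_q$, for $q\in Q$. In each call, $K$ consists of the words $v$ which accompany the given matrix in the three families above. These sets are regular, since each consists of the labels of the paths of $\Gamma$ between two sets of vertices. The procedure adds up the results of each subroutine and selects the sum of smaller dimension. A basis of it forms the columns of $P$ or the rows of $W$, respectively, and the other matrix is any one-sided inverse with $WP=I_r$.

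\begin{Corollary}\label{cor:orig}
For regular $L$, Algorithm 3 of \cite{BPWL} returns a DTLSS of dimension \eqref{eq:dim} which is $L$-equivalent to $\Sigma$.
\end{Corollary}

\begin{proof}
By Lemma~\ref{lem:prop}, the subroutines return $\sum_{v\in K}\IM(A_vG)$ and $\sum_{v\in K}\IM(HA_v)^\top$. The two sums are therefore $\RL$ and $\OL^\perp$, and Theorem~\ref{thm:proj} applies.
\end{proof}

\section{EXAMPLES}\label{sec:ex}

The two numerical examples of \cite{BPWL} have $n=7$ and $L=(123)^*12$. The automaton is the cycle
\[
s_0\to_1s_1\to_2s_f\to_3s_0,\qquad F=\{s_f\},
\]
and all its states are useful. Below, $\mathbf{e}_i$ is the $i$th unit vector, and the entries that we do not specify are arbitrary.

In the first example, $x_0=\mathbf{e}_1$, $B_q=\mathbf{e}_{q+1}$, and
\[
A_1\mathbf{e}_1=A_1\mathbf{e}_4=A_2\mathbf{e}_2=A_3\mathbf{e}_3=0.
\]
The forward seeds at $s_0$, $s_1$ and $s_f$ are $\SPAN\{\mathbf{e}_1,\mathbf{e}_4\}$, $\SPAN\{\mathbf{e}_2\}$ and $\SPAN\{\mathbf{e}_3\}$. Each is annihilated by the matrix on the outgoing edge, so propagation stops at once and $\RL=\SPAN\{\mathbf{e}_1,\ldots,\mathbf{e}_4\}$. By Theorem~\ref{thm:proj}(a), it suffices to keep the first four coordinates. Note that $\RL$ need not be invariant under the matrices $A_q$, since $A_1\mathbf{e}_2$ is arbitrary.

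In the second example, $C_2=\mathbf{e}_1^\top$ and
\[
A_1^\top\mathbf{e}_1=\mathbf{e}_2,\qquad A_3^\top\mathbf{e}_2=\mathbf{e}_3,\qquad A_2^\top\mathbf{e}_3=0.
\]
The only non-zero backward seed is $\SPAN\{\mathbf{e}_1\}$, at $s_1$. The first round places $\mathbf{e}_2$ at $s_0$, the second places $\mathbf{e}_3$ at $s_f$, and the third adds nothing. Hence $\OL^\perp=\SPAN\{\mathbf{e}_1,\mathbf{e}_2,\mathbf{e}_3\}$, and by Theorem~\ref{thm:proj}(b) it suffices to keep the first three coordinates. The dimensions $4$ and $3$ are those found numerically in \cite{BPWL}.

\section{CONCLUSIONS}

The reachability and observability reductions of \cite{BPWL} are two ways of erasing the projectors in \eqref{eq:key}: from the right, where they fix the state, or from the left, where the final output cannot detect them. This holds for every language $L$. For regular $L$, the two subspaces are obtained by running one iteration in both directions on the useful part of the given automaton.

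\end{document}
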